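# On Halpern's Proximal Point Algorithm and Symmetric Orthogonality in p-Uniformly Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Halpern-type proximal point algorithm of Izuchukwu, Ogwo and Mewomo, which combines a nonexpansive mapping with finitely many $p$-resolvents in a complete $p$-uniformly convex metric space. Their convergence theorem requires the parameter of the space to satisfy $c\ge 2$, which confines it to CAT(0) spaces. We allow every $c>0$ and prove that, under their control conditions, the algorithm converges strongly to the common solution nearest to the anchor, for all problems that have a common solution, if and only if the space has symmetric orthogonality. The convergence part needs no curvature bound, and it extends to $\Delta$-demiclosed quasi-nonexpansive mappings and slowly vanishing step sizes. In every complete $p$-uniformly convex space without symmetric orthogonality, there is a solvable problem on which the algorithm stays at a non-solution for all control sequences. Examples with explicit iterates illustrate both cases.

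**MSC:** 47H09; 47H10; 47J25; 53C23

**Keywords:** $p$-uniformly convex metric spaces; symmetric orthogonality; $p$-resolvent; Halpern's iteration; proximal point algorithm

## 1. Introduction

Given a convex function $f$ on a geodesic space $X$, the Minimization Problem (MP) asks for a point at which $f$ takes its least value. The standard implicit method for this problem is the Proximal Point Algorithm (PPA) of Martinet [23] and Rockafellar [28]. In a Hilbert space it converges weakly, and Güler [10] showed that it need not converge strongly. Kamimura and Takahashi [14] recovered strong convergence by pulling each iterate towards a fixed anchor, as in Halpern's iteration [11].

Bačák [1] carried the PPA over to Hadamard spaces (complete CAT(0) spaces), and Saejung [29] did the same for Halpern's iteration. The two methods have been combined in these spaces by Suparatulatorn *et al.* [32], Sipoş [31] and, recently, Chaipunya and Kohsaka [5], among others. In CAT(1) spaces, under restrictions on distances, Halpern-type theorems are due to Kimura and Satô [18], Ezawa and Kimura [9], and Kimura and Kohsaka [17], the last for a resolvent adapted to the curvature. All of these results assume an upper curvature bound. Pinto [27] has studied nonexpansive mappings under a smoothness assumption instead, within the class of hyperbolic spaces.

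A framework that contains both CAT(0) spaces and $L^r$-spaces, $1<r<\infty$, was proposed by Naor and Silberman [24]. For $p>1$, a geodesic space $X$ is *$p$-uniformly convex with parameter $c>0$* if
$$d(v,(1-t)x\oplus ty)^p\le (1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2\,t(1-t)d(x,y)^p \tag{1.1}$$
for all $x,y,v\in X$ and $t\in[0,1]$. A CAT($k$) space with $k>0$ and diameter less than $\pi/(2\sqrt k)$ satisfies (1.1) with $p=2$ and some $c>0$ [25, Proposition 3.1]. The PPA was studied in $p$-uniformly convex spaces by Choi and Ji [6]. We use the $p$-resolvent in the form given by Kuwae [20]:
$$J^f_\lambda x=\arg\min_{w\in X}\Big(f(w)+\frac{1}{p\lambda^{p-1}}d(w,x)^p\Big),\qquad \lambda>0. \tag{1.2}$$

For a mapping $T:X\to X$ and functions $f_1,\dots,f_N$, let $F(T)$ be the set of fixed points of $T$ and put
$$\Gamma:=F(T)\cap\bigcap_{i=1}^N\arg\min f_i .$$
To approximate a point of $\Gamma$, Izuchukwu, Ogwo and Mewomo [12] considered the following algorithm, in which $u,x_1\in X$, $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n^{(i)}>0$:
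$$\begin{cases}y_n=J^{f_N}_{\lambda_n^{(N)}}\circ\cdots\circ J^{f_1}_{\lambda_n^{(1)}}(x_n),\\[2pt] x_{n+1}=\alpha_nu\oplus(1-\alpha_n)\big[\beta_nx_n\oplus(1-\beta_n)Ty_n\big],\quad n\ge1.\end{cases} \tag{1.3}$$
Their main result reads as follows.

**Theorem 1.1.** [12, Theorem 3.5] *Suppose that $X$ is a complete $p$-uniformly convex metric space with parameter $c\ge2$, that $f_1,\dots,f_N$ are proper, convex and lower semicontinuous, that $T$ is nonexpansive and that $\Gamma\ne\emptyset$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<a\le\beta_n\le b<1$ and $\inf_n\lambda_n^{(i)}>0$ for each $i$, then the sequence (1.3) converges strongly to the point $P_\Gamma u$ of $\Gamma$ nearest to $u$.*

The requirement $c\ge2$ forces $X$ to be a CAT(0) space (see Remark 2.9). For $c<2$, the closest results known to us concern iterations without an anchor. Bërdëllima, Lauster and Luke [3] proved $\Delta$-convergence theorems for splitting methods, including cyclic projections in spaces with *symmetric orthogonality*, a property studied earlier by Kuwae [19] and Kell [15]. The convergence rates in [3], and the local linear convergence of proximal splitting obtained by Lauster and Luke [21], require metric subregularity.

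These results lead us to ask in which complete $p$-uniformly convex metric spaces the conclusion of Theorem 1.1 is true. We prove that they are exactly the spaces with symmetric orthogonality (Theorem 2.11). In such spaces we obtain strong convergence from every starting point, without a curvature bound, compactness or subregularity, and under weaker assumptions on $T$, $\beta_n$ and $\lambda_n^{(i)}$. The class includes spaces of maps into a spherical cap in which no ball is CAT($k$) for any $k$. For each $p>2$, it also includes a space that is not uniformly convex with any smaller exponent. The main new ingredients are an estimate for the anchor step (Lemma 3.4) and a counterexample that can be built in every space outside the class (Theorem 3.7).

Section 2 contains the definitions, some remarks on the parameter $c$ and the statement of the main theorem. Section 3 contains its proof and two corollaries. Examples are worked out in Section 4, and Section 5 concludes the paper.

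## 2. Preliminaries

Unless a particular space is specified, $p>1$ and $X$ is a complete $p$-uniformly convex metric space with parameter $c>0$. The closed ball with center $x$ and radius $r$ is denoted by $B(x,r)$.

### 2.1. Geometry of Geodesic Metric Spaces

**Definition 2.1.** A *geodesic* from $x$ to $y$ is an isometric embedding of $[0,d(x,y)]$ that starts at $x$ and ends at $y$. Its image is written $[x,y]$, and $(1-t)x\oplus ty$ is the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. A set is *convex* if it contains $[x,y]$ whenever it contains $x$ and $y$.

**Remark 2.2.** The point $(1-t)x\oplus ty$ is the only $m\in X$ with $d(x,m)\le t\,d(x,y)$ and $d(y,m)\le(1-t)d(x,y)$. Indeed, by (1.1), a midpoint of two distinct such points would satisfy both inequalities strictly, contrary to the triangle inequality. Thus geodesics are unique. This argument needs (1.1) only along one geodesic for each pair of points. Segments and closed balls are closed and convex.

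**Definition 2.3.** An *asymptotic center* of a bounded sequence $\{x_n\}$ is a minimizer of $w\mapsto\limsup_n d(w,x_n)$. The sequence *$\Delta$-converges* to $q$ if $q$ is the unique asymptotic center of each of its subsequences [22]. In that case, every sequence $\{x_n'\}$ with $d(x_n,x_n')\to0$ also $\Delta$-converges to $q$.

**Definition 2.4.** A mapping $T:X\to X$ is

- *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in X$;
- *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $d(Tx,v)\le d(x,v)$ for all $x\in X$ and $v\in F(T)$;
- *$\Delta$-demiclosed* if $Tq=q$ whenever $\{x_n\}$ $\Delta$-converges to $q$ and $d(x_n,Tx_n)\to0$.

**Remark 2.5.** A nonexpansive mapping with a fixed point is quasi-nonexpansive. It is also $\Delta$-demiclosed, since $d(x_n,Tx_n)\to0$ gives $\limsup_n d(Tq,x_n)\le\limsup_n d(q,x_n)$.

If $T$ is quasi-nonexpansive, then $F(T)$ is closed, because $d(x,Tx)\le2d(x,v)$ for all $v\in F(T)$. It is convex as well: for $x,y\in F(T)$ and $m\in[x,y]$ we have $d(x,Tm)\le d(x,m)$ and $d(y,Tm)\le d(y,m)$, so $Tm=m$ by Remark 2.2.

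**Definition 2.6.** We write $[y,x]\perp[y,z]$ if $d(x,y)\le d(x,w)$ for every $w\in[y,z]$. The space $X$ has *symmetric orthogonality* if, for all $x,y,z\in X$,
$$[y,x]\perp[y,z]\quad\Longrightarrow\quad[y,z]\perp[y,x].$$

**Remark 2.7.** If $[y,x]\perp[y,z]$ and $x'\in[y,x]$, then $[y,x']\perp[y,z]$. Indeed, for $w\in[y,z]$,
$$d(x',w)\ge d(x,w)-d(x,x')\ge d(x,y)-d(x,x')=d(x',y).$$
Hence Definition 2.6 agrees with [15, Definitions 6 and 7]. The property is called condition (B) in [19]; the term used in [3, 21] is symmetric perpendicularity.

### 2.2. Convex Functions

A function $f:X\to(-\infty,\infty]$ is *proper* if it is finite somewhere, and *lower semicontinuous* if its sublevel sets are closed. It is *convex* if $f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)$ for all $x,y\in X$ and $t\in(0,1)$. The next lemma is standard.

**Lemma 2.8.** *Let $g:X\to(-\infty,\infty]$ be proper, lower semicontinuous and bounded below. Suppose that for some $\gamma>0$,*
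$$g((1-t)x\oplus ty)\le(1-t)g(x)+tg(y)-\gamma\,t(1-t)d(x,y)^p\quad\forall x,y\in X,\ t\in(0,1). \tag{2.1}$$
*Then $g$ has a unique minimizer $m$, and $g(m)+\gamma\,d(m,x)^p\le g(x)$ for all $x\in X$.*

*Proof.* By (2.1) with $t=1/2$, a minimizing sequence is Cauchy, and its limit $m$ is a minimizer. Now apply (2.1) to the right side of $g(m)\le g((1-t)m\oplus tx)$, rearrange, divide by $t$ and let $t\to0$. This gives the inequality, and with it uniqueness. ∎

In particular, if $C$ is nonempty, closed and convex, then each $x\in X$ has a unique nearest point $P_Cx$ in $C$, and
$$d(x,P_Cx)^p+\frac c2\,d(P_Cx,z)^p\le d(x,z)^p\quad\forall z\in C. \tag{2.2}$$
Thus $[y,x]\perp[y,z]$ means that $P_{[y,z]}x=y$. Lemma 2.8 also shows that (1.2) is well defined for every proper, convex and lower semicontinuous $f$ that has a minimizer.

### 2.3. Some Remarks on the Parameter of a p-Uniformly Convex Metric Space

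**Remark 2.9.** Let $x\ne y$ be points of $X$. Taking $v=x$ in (1.1) gives $t^p\le t-\frac c2t(1-t)$. Dividing by $t$ and letting $t\to0$, we get $c\le2$. If $c=2$, the same inequality reads $t^p\le t^2$, so $p\ge2$. On the other hand, taking $t=1/2$ and $v$ the midpoint of $[x,y]$ gives $c\le2^{3-p}$.

Hence, unless $X$ is a single point, $c\ge2$ implies $p=c=2$, and (1.1) is the CAT(0) inequality. Such restrictions on $p$ and $c$ are known; see [19, Proposition 2.5] and [3, Section 2].

**Remark 2.10.** The proof of Theorem 1.1 in [12] uses the nonexpansiveness of the resolvents to construct an implicit approximating curve by the contraction principle. For $c<2$ the resolvents need not be nonexpansive, even under symmetric orthogonality (Example 4.1). We therefore work directly with the iterates. The result is the following theorem.

**Theorem 2.11.** *For $p>1$, let $X$ be a complete $p$-uniformly convex metric space with parameter $c>0$, and let $N\ge1$.*

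**(a)** *Suppose that $X$ has symmetric orthogonality. Let $f_1,\dots,f_N:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, let $T:X\to X$ be quasi-nonexpansive and $\Delta$-demiclosed, and let $\Gamma\ne\emptyset$. Assume that $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n^{(i)}>0$ satisfy*

*(i)* $\displaystyle\lim_{n\to\infty}\alpha_n=0$ *and* $\displaystyle\sum_{n=1}^\infty\alpha_n=\infty$,

*(ii)* $\displaystyle\lim_{n\to\infty}\frac{\alpha_n}{\beta_n(1-\beta_n)}=0$,

*(iii)* $\displaystyle\lim_{n\to\infty}\frac{\alpha_n}{(1-\beta_n)(\lambda_n^{(i)})^p}=0$ *for* $i=1,\dots,N$.

*Then, for all $u,x_1\in X$, the sequence (1.3) converges strongly to $P_\Gamma u$.*

**(b)** *Suppose that $X$ does not have symmetric orthogonality. Then there are a nonexpansive mapping $T$ and continuous convex functions $f_1,\dots,f_N:X\to\mathbb R$ with $\Gamma\ne\emptyset$, and a point $u\notin\Gamma$, such that the sequence (1.3) with $x_1=u$ is constant for every choice of $\alpha_n$, $\beta_n$ and $\lambda_n^{(i)}$.*

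*In particular, the statement of Theorem 1.1, with the requirement $c\ge2$ deleted, is true in $X$ if and only if $X$ has symmetric orthogonality.*

The control conditions of Theorem 1.1 imply (i)–(iii). The latter also allow, for instance, $\alpha_n=(n+1)^{-1}$, $\beta_n=(n+1)^{-1/2}$ and $\lambda_n^{(i)}=(n+1)^{-1/(2p)}$.

We need one more known fact (see [8, 22]), and include its short proof.

**Lemma 2.12.** *Every bounded sequence in $X$ has a unique asymptotic center and a $\Delta$-convergent subsequence.*

*Proof.* The first assertion is Lemma 2.8 applied to $\limsup_n d(\cdot,x_n)^p$.

For a bounded sequence $\sigma=\{\sigma_n\}$, put $r(\sigma)=\min_w\limsup_n d(w,\sigma_n)$. Starting from the given sequence $\sigma^0$, choose a subsequence $\sigma^k$ of $\sigma^{k-1}$ such that $r(\sigma^k)\le r(\tau)+1/k$ for all subsequences $\tau$ of $\sigma^{k-1}$. Let $\sigma$ be the diagonal sequence and $q$ its asymptotic center. Each subsequence $\tau$ of $\sigma$ satisfies $r(\sigma)\le r(\sigma^k)\le r(\tau)+1/k$ for all $k$. Hence $\limsup_n d(q,\tau_n)\le r(\sigma)\le r(\tau)$, and $q$ is the asymptotic center of $\tau$. ∎

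## 3. Main Results

We begin with the relation between orthogonality and projections. It is essentially contained in [19, Lemma 2.10], [15, Lemma 14] and [3, Proposition 25].

**Lemma 3.1.** *(i) If $X$ has symmetric orthogonality and $C\subseteq X$ is nonempty, closed and convex, then*
$$d(P_Cx,z)^p+\frac c2\,d(x,P_Cx)^p\le d(x,z)^p\quad\forall x\in X,\ z\in C. \tag{3.1}$$
*(ii) If $X$ does not have symmetric orthogonality, then there are $x,y,z\in X$ such that*
$$P_{[y,z]}x=y\quad\text{and}\quad d(x,z)<d(y,z). \tag{3.2}$$

*Proof.* (i) Put $y=P_Cx$. Since $[y,z]\subseteq C$, we have $[y,x]\perp[y,z]$. By symmetry, $P_{[y,x]}z=y$. Inequality (2.2), applied to the projection of $z$ onto $[y,x]$ and to the point $x\in[y,x]$, is (3.1).

(ii) There are $x_0,y,z$ such that $[y,x_0]\perp[y,z]$ holds and $[y,z]\perp[y,x_0]$ fails. So $d(z,x)<d(z,y)$ for some $x\in[y,x_0]$. By Remark 2.7, $P_{[y,z]}x=y$. ∎

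The next lemma uses the observation, familiar from Hadamard spaces, that the value of a resolvent is a projection onto a sublevel set.

**Lemma 3.2.** *Let $X$ have symmetric orthogonality, and let $v$ be a minimizer of a proper, convex and lower semicontinuous function $f$. For $x\in X$, $\lambda>0$ and $y=J_\lambda^fx$, we have*
$$d(y,v)^p+\frac c2\,d(x,y)^p\le d(x,v)^p, \tag{3.3}$$
$$f(y)-f(v)\le\Big(\frac{d(x,y)}{\lambda}\Big)^{p-1}d(y,v). \tag{3.4}$$

*Proof.* The value $f(y)$ is finite, and $C=\{w:f(w)\le f(y)\}$ is a closed convex set containing $y$ and $v$. For $w\in C$, (1.2) gives $d(x,y)\le d(x,w)$. Thus $y=P_Cx$, and (3.3) follows from (3.1).

Next, compare $y$ with $(1-t)y\oplus tv$ in (1.2). By the convexity of $f$ and the triangle inequality,
$$t\big(f(y)-f(v)\big)\le\frac{\big(d(x,y)+t\,d(y,v)\big)^p-d(x,y)^p}{p\lambda^{p-1}}.$$
Dividing by $t$ and letting $t\to0$, we obtain (3.4). ∎

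Part (i) of the following lemma is the usual projection argument (cf. [19]). Part (ii) is a quantitative Kadec–Klee property for $\Delta$-convergence; see [16] for related weak convergence theory.

**Lemma 3.3.** *Let $X$ have symmetric orthogonality, and let $\{z_n\}$ $\Delta$-converge to $q$.*

*(i) If a closed convex set $C$ contains $z_n$ for all large $n$, then $q\in C$.*

*(ii) If $u\in X$ and the limits $\rho=\lim_n d(z_n,q)$ and $D=\lim_n d(z_n,u)$ exist, then*
$$d(u,q)^p+\frac c2\,\rho^p\le D^p. \tag{3.5}$$

*Proof.* (i) By (3.1), $d(P_Cq,z_n)\le d(q,z_n)$ for all large $n$. Since $q$ is the only asymptotic center of $\{z_n\}$, we get $P_Cq=q$.

(ii) Fix $t\in(0,1)$ and put $m_n=(1-t)q\oplus tz_n$. Let $r>\limsup_n d(u,m_n)$ and $q'=P_{B(u,r)}q$. For large $n$ we have $m_n\in B(u,r)$, so (3.1) gives
$$d(q',z_n)\le d(q',m_n)+d(m_n,z_n)\le d(q,m_n)+d(m_n,z_n)=d(q,z_n).$$
Hence $q'=q$, that is, $d(u,q)\le r$. Since $r$ was arbitrary, (1.1) yields
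$$d(u,q)^p\le\limsup_n d(u,m_n)^p\le(1-t)d(u,q)^p+tD^p-\frac c2\,t(1-t)\rho^p.$$
Thus $d(u,q)^p+\frac c2(1-t)\rho^p\le D^p$, and we let $t\to0$. ∎

We now estimate the anchor step. A step towards $u$ that does not enter the open ball with center $u$ and radius $d(u,v)$ brings the point closer to $v$. The gain is linear in the length of the step, which is what allows us to use the condition $\sum\alpha_n=\infty$.

**Lemma 3.4.** *Let $X$ have symmetric orthogonality. Let $u,v,z\in X$, $\alpha\in(0,1)$ and $x=\alpha u\oplus(1-\alpha)z$. If $d(u,x)\ge d(u,v)$, then*
$$d(x,v)^p\le d(z,v)^p-\frac c2\,\alpha\,d(u,z)\big(d(u,z)-d(u,v)\big)^{p-1}. \tag{3.6}$$

*Proof.* If $z=u$, all four points coincide. Assume that $z\ne u$, and put $w=P_{[u,z]}v$ and $L=d(w,z)$. By (3.1),
$$d(w,u)\le d(v,u)\le d(x,u).$$
Since $w$ and $x$ both lie on $[u,z]$, it follows that $x\in[w,z]$ and
$$L\ge d(u,z)-d(u,v)\ge d(x,z)=\alpha\,d(u,z)>0. \tag{3.7}$$
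Thus $x=(1-s)z\oplus sw$ with $s=\alpha\,d(u,z)/L\in(0,1]$. By (2.2), $d(w,v)^p\le d(z,v)^p-\frac c2L^p$. Together with (1.1), this gives
$$d(x,v)^p\le(1-s)d(z,v)^p+s\,d(w,v)^p\le d(z,v)^p-\frac c2\,\alpha\,d(u,z)L^{p-1}.$$
Now (3.6) follows from (3.7). ∎

The next lemma is a convergence principle for anchored sequences. As in Saejung and Yotkaew [30], only the indices at which the method makes little progress have to be examined.

**Lemma 3.5.** *Let $X$ have symmetric orthogonality, let $C\subseteq X$ be nonempty, closed and convex, and let $u\in X$ and $v=P_Cu$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\{x_n\}$ and $\{z_n\}$ be sequences with $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)z_n$, and suppose that*

*(H1) $e_n:=d(x_n,v)^p-d(z_n,v)^p\ge0$ for all $n$;*

*(H2) if a subsequence $\{z_{n_k}\}$ $\Delta$-converges to $q$ and $\{e_{n_k}/\alpha_{n_k}\}$ is bounded, then $q\in C$.*

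*Then $\{x_n\}$ converges strongly to $v$.*

*Proof.* Put $a_n=d(x_n,v)^p$ and $R=d(u,v)$. From (1.1) and $a_n-e_n=d(z_n,v)^p\ge0$, we obtain
$$a_{n+1}\le\alpha_nR^p+(1-\alpha_n)(a_n-e_n)\le a_n-e_n+\alpha_nR^p. \tag{3.8}$$
The first inequality and (H1) give $a_{n+1}\le\max\{R^p,a_n\}$. Hence $\{x_n\}$ and $\{z_n\}$ are bounded.

Fix $\varepsilon>0$. We claim that there are $\delta>0$ and $n_0$ such that
$$n\ge n_0\ \text{ and }\ a_{n+1}\ge\varepsilon^p\quad\Longrightarrow\quad a_{n+1}\le a_n-\delta\alpha_n. \tag{3.9}$$
If not, there are indices $n_1<n_2<\cdots$ with
$$a_{n_k+1}\ge\varepsilon^p\ \text{ for all }k,\qquad\limsup_{k\to\infty}\frac{a_{n_k}-a_{n_k+1}}{\alpha_{n_k}}\le0. \tag{3.10}$$
By (3.8) and (H1), $\{e_{n_k}/\alpha_{n_k}\}$ is then bounded. Passing to a further subsequence, we may assume by Lemma 2.12 that $\{z_{n_k}\}$ $\Delta$-converges to some $q$, and that the limits $\rho=\lim_k d(z_{n_k},q)$ and $D=\lim_k d(z_{n_k},u)$ exist. By (H2), $q\in C$. Therefore (3.5) and (2.2) give
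$$D^p\ge d(u,q)^p+\frac c2\,\rho^p\ge R^p+\frac c2\big(d(q,v)^p+\rho^p\big). \tag{3.11}$$

Since $d(x_{n+1},z_n)=\alpha_nd(u,z_n)\to0$, the first part of (3.10) implies that $\rho+d(q,v)\ge\varepsilon$. Hence $D>R$ by (3.11). As $d(u,x_{n_k+1})=(1-\alpha_{n_k})d(u,z_{n_k})\to D$, Lemma 3.4 applies to $z_{n_k}$ and $x_{n_k+1}$ for all large $k$. Together with (H1), it gives
$$\liminf_{k\to\infty}\frac{a_{n_k}-a_{n_k+1}}{\alpha_{n_k}}\ge\frac c2\,D(D-R)^{p-1}>0.$$
This contradicts (3.10) and proves (3.9).

Because $\sum\alpha_n=\infty$ and $a_n\ge0$, (3.9) shows that $a_m<\varepsilon^p$ for some $m\ge n_0$. It also shows that, for $n\ge n_0$, $a_n<\varepsilon^p$ implies $a_{n+1}<\varepsilon^p$. Thus $d(x_n,v)<\varepsilon$ for all $n\ge m$. ∎

We can now prove Theorem 2.11. Its two parts are restated as Theorems 3.6 and 3.7, the second with an additional conclusion.

**Theorem 3.6.** *For $p>1$, let $X$ be a complete $p$-uniformly convex metric space with parameter $c>0$ that has symmetric orthogonality. Let $f_1,\dots,f_N$ be proper, convex and lower semicontinuous, let $T$ be quasi-nonexpansive and $\Delta$-demiclosed, and let $\Gamma\ne\emptyset$. If conditions (i)–(iii) of Theorem 2.11 hold, then for all $u,x_1\in X$ the sequence (1.3) converges strongly to $P_\Gamma u$.*

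*Proof.* By Remark 2.5, $\Gamma$ is closed and convex. Put $v=P_\Gamma u$, $w_n^{(0)}=x_n$, and
$$w_n^{(i)}=J^{f_i}_{\lambda_n^{(i)}}w_n^{(i-1)},\qquad s_n^{(i)}=d(w_n^{(i-1)},w_n^{(i)}),\qquad i=1,\dots,N.$$
Then $y_n=w_n^{(N)}$. Let $z_n=\beta_nx_n\oplus(1-\beta_n)Ty_n$. We verify the hypotheses of Lemma 3.5 with $C=\Gamma$.

From the quasi-nonexpansiveness of $T$ and $N$ applications of (3.3), we obtain
$$d(Ty_n,v)^p\le d(y_n,v)^p\le d(x_n,v)^p-\frac c2\sum_{i=1}^N(s_n^{(i)})^p.$$
By (1.1),
$$d(z_n,v)^p\le\beta_nd(x_n,v)^p+(1-\beta_n)d(Ty_n,v)^p-\frac c2\,\beta_n(1-\beta_n)d(x_n,Ty_n)^p.$$
Combining the two inequalities, we get
$$e_n\ge\frac c2(1-\beta_n)\Big[\beta_nd(x_n,Ty_n)^p+\sum_{i=1}^N(s_n^{(i)})^p\Big]. \tag{3.12}$$
In particular, (H1) holds.

To prove (H2), suppose that $\{z_{n_k}\}$ $\Delta$-converges to $q$ and that $e_{n_k}\le K\alpha_{n_k}$ for some constant $K$. In the rest of the proof, all limits are taken along $n=n_k$. From (3.12) and condition (ii),
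$$d(x_n,Ty_n)^p\le\frac{2K}{c}\cdot\frac{\alpha_n}{\beta_n(1-\beta_n)}\to0,\qquad (s_n^{(i)})^p\le\frac{2K}{c}\cdot\frac{\alpha_n}{1-\beta_n}\to0. \tag{3.13}$$
The second bound and condition (iii) also give
$$s_n^{(i)}/\lambda_n^{(i)}\to0,\qquad i=1,\dots,N. \tag{3.14}$$

Since $d(z_n,x_n)\le d(x_n,Ty_n)$, it follows from (3.13) that $d(z_n,w_n^{(i)})\to0$ for $i=0,\dots,N$, and that $d(y_n,Ty_n)\to0$. So each sequence $\{w_{n_k}^{(i)}\}$ is bounded and $\Delta$-converges to $q$. Taking $i=N$ and using that $T$ is $\Delta$-demiclosed, we get $q\in F(T)$.

Finally, fix $i\in\{1,\dots,N\}$. By (3.4) and (3.14),
$$0\le f_i(w_n^{(i)})-f_i(v)\le\big(s_n^{(i)}/\lambda_n^{(i)}\big)^{p-1}d(w_n^{(i)},v)\to0.$$
For each $\eta>0$, the closed convex set $\{w:f_i(w)\le f_i(v)+\eta\}$ therefore contains $w_{n_k}^{(i)}$ for all large $k$. By Lemma 3.3 (i), it contains $q$. Hence $q$ minimizes $f_i$.

Thus $q\in\Gamma$, so (H2) holds and Lemma 3.5 completes the proof. ∎

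**Theorem 3.7.** *For $p>1$, let $X$ be a complete $p$-uniformly convex metric space with parameter $c>0$ that does not have symmetric orthogonality.*

*(i) For every $N\ge1$, there are a nonexpansive mapping $T$ and continuous convex functions $f_1,\dots,f_N:X\to\mathbb R$ with $\Gamma\ne\emptyset$, and a point $u\notin\Gamma$, such that (1.3) with $x_1=u$ gives $x_n=u$ for all $n$ and all control sequences.*

*(ii) There are a nonexpansive mapping $S$ with $F(S)\ne\emptyset$, a closed convex set $K$ with $S(K)\subseteq K$, and a point $x\in K$ such that $P_{F(S)}x\notin K$.*

*Proof.* For $a,b,w\in X$, let $Q_{a,b}w$ be the point of $[a,b]$ at distance $\min\{d(a,w),d(a,b)\}$ from $a$. Then
$$d(Q_{a,b}w,Q_{a,b}w')\le|d(a,w)-d(a,w')|\le d(w,w').$$
So $Q_{a,b}$ is nonexpansive, and $F(Q_{a,b})=[a,b]$. Choose $x,y,z$ as in (3.2), and put $r=d(x,z)$, so that $r<d(y,z)$.

(i) Define
$$T=Q_{x,y},\qquad f_1(w)=\max\{d(w,z)^p,r^p\},\qquad f_i=0\ \text{ for }i\ge2,\qquad u=y.$$
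The function $f_1$ is continuous and, by (1.1), convex. Its set of minimizers is $B(z,r)$. Thus $\Gamma=[x,y]\cap B(z,r)$ contains $x$ but not $y$.

Let $\lambda>0$, $w=J_\lambda^{f_1}y$ and $w'=Q_{y,z}w$. Then
$$d(y,w')\le d(y,w),\qquad d(z,w')=\max\{d(y,z)-d(y,w),0\}\le d(z,w).$$
So $w'$ also solves the minimization problem that defines $w$. By uniqueness, $w=w'\in[y,z]$. Since $P_{[y,z]}x=y$, we get $d(x,w)\ge d(x,y)$, and hence $Tw=y$. We have shown that
$$TJ_\lambda^{f_1}y=y\quad\forall\lambda>0.$$
The resolvents of the remaining functions are the identity. Therefore $x_n=y$ implies $Ty_n=y$ and $x_{n+1}=y$.

(ii) Take $S=Q_{z,y}$ and $K=B(z,r)$. Then $x\in K$, and $S(K)\subseteq K$ because $d(z,Sw)\le d(z,w)$. However, $P_{F(S)}x=P_{[y,z]}x=y\notin K$. ∎

**Remark 3.8.** If $c\ge2$, then (2.2) rules out (3.2), so $X$ has symmetric orthogonality. Thus Theorem 3.6 contains Theorem 1.1.

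Theorem 3.7 (ii) shows that the hypothesis cannot be avoided by rearranging the algorithm. Take $T=S$, $f_1=\dots=f_N=0$ and $u=x_1=x$. Every point obtained from $u$ by applying $T$, applying resolvents, forming geodesic combinations and taking strong limits lies in $K$. Hence no method built from these operations can converge strongly to $P_\Gamma u$.

Our first corollary concerns spaces of maps with values in a positively curved space. Its proof uses the symmetry of the first variation, which is the commutativity property of Ohta and Pálfia [26]; see also [15, Proposition 13].

**Corollary 3.9.** *Let $k>0$, and let $Y$ be a complete separable CAT($k$) space of diameter less than $\pi/(2\sqrt k)$. Let $X=L^2([0,1],Y)$ be the space of measurable maps from $[0,1]$ to $Y$, identified when equal almost everywhere, with*
$$d(x,y)^2=\int_0^1d_Y(x(\omega),y(\omega))^2\,d\omega .$$
*Then $X$ is a complete $2$-uniformly convex metric space with symmetric orthogonality. Consequently, Theorem 3.6 applies to $X$ with $p=2$.*

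*Proof.* Completeness follows as for scalar $L^2$, by passing to an almost everywhere convergent subsequence and using dominated convergence. Geodesics in $Y$ depend continuously on their endpoints [4, Proposition II.1.4], so the maps $\omega\mapsto(1-t)x(\omega)\oplus ty(\omega)$ are measurable. They form a geodesic from $x$ to $y$.

The space $Y$ satisfies (1.1) with $p=2$ and some $c>0$ [25, Proposition 3.1]. Integration gives (1.1) along the geodesics just described, and by Remark 2.2 there are no others.

The first variation formula in CAT($k$) spaces [4, Corollary II.3.6] states that, for $a,b,b'\in Y$,
$$\frac{d}{dt}\Big|_{t=0^+}d_Y(b,(1-t)a\oplus tb')^2=-2\,d_Y(a,b)\,d_Y(a,b')\cos\angle_a(b,b').$$
Here $\angle_a$ is the Alexandrov angle, and the right side is read as $0$ if $b=a$ or $b'=a$. This expression is symmetric in $b$ and $b'$, and the difference quotients are bounded in absolute value by $2\operatorname{diam}(Y)^2$. By dominated convergence,
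$$\Phi_y(x,z):=\frac{d}{dt}\Big|_{t=0^+}d(x,(1-t)y\oplus tz)^2$$
is symmetric in $x,z\in X$. The function being differentiated is convex in $t$, so $[y,x]\perp[y,z]$ if and only if $\Phi_y(x,z)\ge0$. Hence orthogonality is symmetric. ∎

In a real normed space, $x$ is *Birkhoff orthogonal* to $z$, written $x\perp_Bz$, if $\|x\|\le\|x-tz\|$ for all $t\in\mathbb R$. In dimension at least three, this relation is symmetric if and only if the norm comes from an inner product [7, 13].

**Corollary 3.10.** *Let $X$ be a real Banach space satisfying (1.1) for some $p>1$ and $c>0$. The statement of Theorem 1.1, with $c\ge2$ deleted, is true in $X$ if and only if Birkhoff orthogonality is symmetric. When $\dim X\ge3$, this happens if and only if $X$ is a Hilbert space.*

*Proof.* By Theorem 2.11, it suffices to show that the two notions of symmetry agree.

Suppose that $X$ has symmetric orthogonality and that $x\perp_Bz$. Then $[0,sx]\perp[0,z]$ for every real $s$. Hence $\|z\|\le\|z-sx\|$ for every $s$, that is, $z\perp_Bx$.

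Conversely, suppose that $\perp_B$ is symmetric. By translation, it is enough to consider $[0,x]\perp[0,z]$ with $x\ne0$. The segment $[x,x-z]$ does not meet the open ball of radius $\|x\|$ about $0$. By the Hahn–Banach theorem, there is a functional $j$ of norm one with $j(x)=\|x\|$ and $j(z)\le0$. Write $z=z'-ax$ with $j(z')=0$ and $a\ge0$. Then $x\perp_Bz'$, so $z'\perp_Bx$. The convex function $t\mapsto\|z'-tx\|$ is therefore nondecreasing on $[0,\infty)$. Thus $\|z-tx\|\ge\|z\|$ for $t\ge0$, which gives $[0,z]\perp[0,x]$. ∎

## 4. Numerical Examples

We first describe two kinds of spaces that are covered by Theorem 3.6 but not by Theorem 1.1. We then examine the iterates of (1.3) on explicit problems. All numerical values come from closed formulas.

**Example 4.1.** Let $Y$ be a closed cap of radius $r\in(0,\pi/4)$ on the unit sphere $\mathbb S^2$, centered on the equator. By Corollary 3.9, Theorem 3.6 applies to $X=L^2([0,1],Y)$.

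No ball of positive radius in $X$ is CAT($k$) for any $k$. To see this, fix $x\in X$ and $m\in(0,1)$. The maps that are constant on $[0,m]$ and equal to $x$ elsewhere form a convex subset of $B(x,2r\sqrt m)$. This subset is isometric to $(Y,\sqrt m\,d_Y)$, which is a cap on a sphere of curvature $1/m$. It is CAT($k$) only if $k\ge1/m$, and $m$ can be arbitrarily small.

Moreover, let $f$ be the indicator function of the closed convex set $C$ of maps with values on the equator. Then $J_\lambda^f=P_C$ moves constant maps near the center of $Y$ along meridians to the equator. Two distinct such points with the same nonzero latitude are closer to each other than their images. Hence $J_\lambda^f$ is not nonexpansive.

**Example 4.2.** Let $p>2$ and $q=p/(p-1)$. The Day–James plane $E_p$ (see [7, 13]) is $\mathbb R^2$ with
$$\|\xi\|=\begin{cases}\|\xi\|_p,&\xi_1\xi_2\ge0,\\ \|\xi\|_q,&\xi_1\xi_2\le0.\end{cases}$$
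We check that Theorem 3.6 applies to it.

The function $G=\|\cdot\|^p$ is $C^1$, since the two formulas have the same values and gradients on the axes. Where $\xi_1\xi_2<0$, differentiation gives
$$D^2G(\xi)(h,h)\ge p(q-1)\|\xi\|_q^{p-q}\sum_{j=1}^2|\xi_j|^{q-2}h_j^2\ge\frac{p}{p-1}\sum_{j=1}^2|\xi_j|^{p-2}h_j^2 .$$
So the $C^1$ function $G-(p-1)^{-2}\|\cdot\|_p^p$ has a positive semidefinite Hessian off the axes, and is therefore convex.

The function
$$t\mapsto(1-t)\|x\|_p^p+t\|y\|_p^p-\|(1-t)x+ty\|_p^p$$
is concave and vanishes at $0$ and $1$. By Clarkson's inequality, its value at $1/2$ is at least $2^{-p}\|x-y\|_p^p$. Hence it is at least $2^{1-p}t(1-t)\|x-y\|_p^p$ on $[0,1]$. Since $\|h\|^p\le2^{p-2}\|h\|_p^p$, we conclude that $E_p$ satisfies (1.1) with
$$c=2^{4-2p}(p-1)^{-2}.$$

No exponent $p'<p$ is possible. Indeed, take $v=0$, $x=(1,0)$, $y=(1,s)$ and $t=1/2$. As $s\to0^+$, the three distances from $v$ in (1.1) are $1+O(s^p)$, whereas $d(x,y)^{p'}=s^{p'}$.

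Finally, Birkhoff orthogonality in $E_p$ is symmetric, as is classical. For $a,b\ge0$, not both zero, the gradients of $G$ at $(a,b)$ and at $(-b^{p-1},a^{p-1})$ are positive multiples of $(a^{p-1},b^{p-1})$ and $(-b,a)$, respectively. Hence
$$(a,b)\perp_B(-b^{p-1},a^{p-1})\quad\text{and}\quad(-b^{p-1},a^{p-1})\perp_B(a,b). \tag{4.1}$$
Every nonzero vector is a multiple of a vector of one of these two forms. By smoothness, it is Birkhoff orthogonal to exactly one line through the origin. Thus $\perp_B$ is symmetric, and $E_p$ has symmetric orthogonality by the proof of Corollary 3.10.

**Example 4.3.** We run the same problem in two $3$-uniformly convex planes, $E_3$ and $(\mathbb R^2,\|\cdot\|_3)$. Let $N=1$, let $f_1$ be the indicator function of the line $C=\mathbb R(1,4)$, and put
$$u=x_1=(3,3),\qquad Tw=\frac{\|w\|}{\|u\|}\,u,\qquad\alpha_n=\frac1{n+1},\qquad\beta_n=\frac12,\qquad\lambda_n^{(1)}=1.$$
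The mapping $T$ is nonexpansive and $F(T)=\{su:s\ge0\}$, so $\Gamma=\{0\}$.

Write $P_Cu=\theta(1,4)$. In $E_3$ we have $\theta=51/65$, because $u-\frac{51}{65}(1,4)=\frac9{65}(16,-1)$ is Birkhoff orthogonal to $(1,4)$ by (4.1). For $\|\cdot\|_3$ we have $\theta=1$, because $u-(1,4)=(2,-1)$ is Birkhoff orthogonal to $(1,4)$ in that norm.

In both planes $\|(1,4)\|^3=65$ and $\|u\|^3=54$. Therefore $x_n=s_nu$, where $s_1=1$ and
$$(n+1)s_{n+1}=1+\mu\,ns_n,\qquad\mu=\frac12\Big(1+\theta\big(\tfrac{65}{54}\big)^{1/3}\Big).$$
Solving the recursion, we obtain
$$\frac{\|x_n\|}{\|u\|}=s_n=\frac{\mu^n-1}{n(\mu-1)}.$$

**Table 1.** Relative error $s_n$ in Example 4.3 (rounded)

| Space | $\mu$ | $n=1$ | $n=10$ | $n=100$ | $n=1000$ |
|---|---|---|---|---|---|
| $E_3$ | 0.9173 | 1 | 0.699 | 0.121 | 0.0121 |
| $\mathbb R^2$ with the $\ell^3$-norm | 1.0319 | 1 | 1.16 | 6.92 | $1.33\times10^{12}$ |

Thus the iterates converge to the solution in $E_3$, and they are unbounded for the $\ell^3$-norm.

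**Example 4.4.** The algorithm can also fail when $T$ is the identity. Let $X=(\mathbb R^3,\|\cdot\|_r)$ with $1<r<\infty$ and $r\ne2$. Let $h_1,h_2,h_3$ be the cyclic permutations of $(2,-1,-1)$, and let $a_1,a_2,a_3$ be the corresponding permutations of $(2^{r-1},-1,-1)$. Let $f_i$ be the indicator function of the plane $C_i=\{x:\langle a_i,x\rangle=0\}$.

The symmetric matrix with rows $a_1,a_2,a_3$ has eigenvalues $2^{r-1}+1$ (twice) and $2^{r-1}-2\ne0$. Hence $\Gamma=\{0\}$. The gradient of the norm at $h_i$ is a multiple of $a_i$, so
$$J_\lambda^{f_i}x=P_{C_i}x=x-\frac{\langle a_i,x\rangle}{\langle a_i,h_i\rangle}\,h_i .$$
Each resolvent therefore preserves the sum of the coordinates. If $u=x_1=(1,1,1)$, this sum equals $3$ for every iterate, and $\{x_n\}$ stays a positive distance from $\Gamma$.

For $1<r<2$, the space is $2$-uniformly convex with parameter $2(r-1)$ [2], which tends to $2$ as $r\to2$. So the number $2$ in the hypothesis $c\ge2$ of Theorem 1.1 cannot be replaced by any smaller number.

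**Example 4.5.** The limit $0$ in condition (ii) cannot be replaced by a small positive number. Let $X=\mathbb R$, $p=2$, $N=1$, $f_1=0$, $T=0$ and $u=1$, so that $\Gamma=\{0\}$. For $K>0$, take
$$\alpha_n=\frac1{n+K+1},\qquad\beta_n=\frac n{n+K},\qquad\lambda_n^{(1)}=n.$$
Conditions (i) and (iii) hold, and the quotient in (ii) tends to $1/K$. Algorithm (1.3) becomes $x_{n+1}=(1+nx_n)/(n+K+1)$, which has the constant solution $x_n=1/(K+1)\notin\Gamma$.

## 5. Conclusion

Among complete $p$-uniformly convex metric spaces, the convergence theorem of [12] holds exactly in those with symmetric orthogonality. This takes the theorem from CAT(0) spaces to a class that includes spaces with no upper curvature bound, spaces whose resolvents are not nonexpansive, and spaces with any exponent $p>2$. Within that class, the theorem remains true for $\Delta$-demiclosed quasi-nonexpansive mappings and under the weaker control conditions (i)–(iii). Outside it, no choice of control sequences makes the algorithm converge to a solution for all solvable problems.

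The characterization concerns the full problem, in which both the mapping and the functions are arbitrary. We do not claim that symmetric orthogonality is necessary for restricted problems, such as those with $T$ the identity, or that condition (iii) is optimal.

## References

Statement numbers for [3] and [15] refer to the arXiv versions.

[1] M. Bačák, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013) 689–701.

[2] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463–482.

[3] A. Bërdëllima, F. Lauster, D.R. Luke, $\alpha$-Firmly nonexpansive operators on metric spaces, arXiv:2104.11302 (2021).

[4] M.R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999.

[5] P. Chaipunya, F. Kohsaka, The proximal point method and its two variants for monotone vector fields in Hadamard spaces, arXiv:2605.01354 (2026).

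[6] B.J. Choi, U.C. Ji, The proximal point algorithm in uniformly convex metric spaces, Commun. Korean Math. Soc. 31 (2016) 845–855.

[7] M.M. Day, Some characterizations of inner-product spaces, Trans. Amer. Math. Soc. 62 (1947) 320–337.

[8] R. Espínola, A. Fernández-León, B. Piątek, Fixed points of single- and set-valued mappings in uniformly convex metric spaces with no metric convexity, Fixed Point Theory Appl. 2010, Article ID 169837.

[9] T. Ezawa, Y. Kimura, Halpern iteration for a finite family of quasinonexpansive mappings on a complete geodesic space with curvature bounded above by one, arXiv:1911.07064 (2019).

[10] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991) 403–419.

[11] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[12] C. Izuchukwu, G.N. Ogwo, O.T. Mewomo, On Halpern's proximal point algorithm in $p$-uniformly convex metric spaces, Thai J. Math. 22 (2) (2024) 335–361.

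[13] R.C. James, Inner products in normed linear spaces, Bull. Amer. Math. Soc. 53 (1947) 559–564.

[14] S. Kamimura, W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, J. Approx. Theory 106 (2000) 226–240.

[15] M. Kell, Symmetric orthogonality and non-expansive projections in metric spaces, arXiv:1604.01993 (2016).

[16] M. Kell, Uniformly convex metric spaces, arXiv:1406.3215 (2014).

[17] Y. Kimura, F. Kohsaka, Two modified proximal point algorithms in geodesic spaces with curvature bounded above, arXiv:1704.01360 (2017).

[18] Y. Kimura, K. Satô, Halpern iteration for strongly quasinonexpansive mappings on a geodesic space with curvature bounded above by one, Fixed Point Theory Appl. 2013, Article no. 7.

[19] K. Kuwae, Jensen's inequality on convex spaces, Calc. Var. Partial Differential Equations 49 (2014) 1359–1378.

[20] K. Kuwae, Resolvent flows for convex functionals and $p$-harmonic maps, Anal. Geom. Metr. Spaces 3 (2015) 46–72.

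[21] F. Lauster, D.R. Luke, Convergence of proximal splitting algorithms in CAT($\kappa$) spaces and beyond, arXiv:2105.05691 (2021).

[22] T.C. Lim, Remarks on some fixed point theorems, Proc. Amer. Math. Soc. 60 (1976) 179–182.

[23] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, Rev. Française Informat. Recherche Opérationnelle 4 (1970) 154–158.

[24] A. Naor, L. Silberman, Poincaré inequalities, embeddings, and wild groups, Compos. Math. 147 (2011) 1546–1572.

[25] S. Ohta, Convexities of metric spaces, Geom. Dedicata 125 (2007) 225–250.

[26] S. Ohta, M. Pálfia, Gradient flows and a Trotter–Kato formula of semi-convex functions on CAT(1)-spaces, Amer. J. Math. 139 (2017) 937–965.

[27] P. Pinto, Nonexpansive maps in nonlinear smooth spaces, Trans. Amer. Math. Soc. 377 (2024).

[28] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

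[29] S. Saejung, Halpern's iteration in CAT(0) spaces, Fixed Point Theory Appl. 2010, Article ID 471781.

[30] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[31] A. Sipoş, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994 (2021).

[32] R. Suparatulatorn, P. Cholamjiak, S. Suantai, On solving the minimization problem and the fixed-point problem for nonexpansive mappings in CAT(0) spaces, Optim. Methods Softw. 32 (2017) 182–192.
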